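# Evaluating Causal effects on Chain Event Graphs without a blocking set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Back Door theorem for Chain Event Graphs (CEGs) expresses the effect of a singular manipulation through a blocking set of positions, which may have to be very large. We replace the size of this set by a graph invariant, the *fork number* $\varphi$. Suppose that the response is binary, that $n$ independent unmanipulated paths are fully observed, and that each manipulated edge has probability at least $\varepsilon\in(0,1/2]$. We prove a Back Door expression which needs no blocking conditions, uses only positions visited by the sample, and has error at most $6\varphi/(n\varepsilon)$. We then construct, for every CEG, an estimator whose mean squared error is at most an absolute constant times
$$\min\Big\{1,\ \frac1{n\varepsilon}+\Big(\frac{\varphi}{n\varepsilon\log(2+n\varepsilon)}\Big)^2\Big\}.$$
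This rate is minimax on each CEG with $\varphi\ge1$ whose only shared stages consist of positions that are manipulated in the same way. If the graph, drawn with one sink for each response, is planar, then $\varphi\le2$ whatever its size.

## 1 Introduction

On a Bayesian Network (BN), Pearl's Back Door Theorem (Pearl, 2000) gives a causal effect as an average over the settings of some covariates, and the sets of covariates for which this works are completely known (Shpitser et al., 2010). The Chain Event Graph (Smith & Anderson, 2008) describes a process by the routes along which it can develop. It records when two histories lead to the same state, and which states can follow which.

Thwaites & Smith (2006) proved a Back Door theorem for singular manipulations of CEGs, in which the covariates are replaced by a blocking set of positions. It was extended to other manipulations and to partitions into events by Thwaites et al. (2010), Thwaites (2013) and Yu & Smith (2022), and Varando et al. (2025) implement stratified estimators on staged trees. These expressions have one term for each member of the blocking set or partition. When there are more terms than observations, most terms cannot be estimated directly, and the theorems do not say whether the effect itself can be.

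The answer is known for an unstructured covariate with $d$ values. At fixed overlap the minimax mean squared error for the average treatment effect is of order $1/n+(d/(n\log n))^2$, for $d$ up to order $n\log n$. The lower bound is due to Zeng et al. (2024) and the upper bound to Tan & Syrgkanis (2026). For layered graphs in which histories merge, Jiang & Li (2016) give a Cramér–Rao bound, which Yin & Wang (2020) attain asymptotically, when the sample is large enough to visit every state. Mou et al. (2022) give lower bounds in terms of the shattering dimension of a class of response functions.

In this paper we determine how the answer depends on the graph. We assume a binary response, fully observed paths, and a lower bound on the probabilities of the manipulated edges. Proposition 1 is a Back Door expression without blocking conditions, whose error is controlled by the fork number. Proposition 2 gives an estimator with the rate displayed above on every CEG. Proposition 3 shows that this rate is optimal graph by graph, provided that $\varphi\ge1$ and that stages are shared only by positions manipulated in the same way. The gain over blocking sets is unbounded: in Example 1 every blocking set has at least $d$ members, while $\varphi\le2$.

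Section 2 sets up the model. Section 3 introduces forks and derives the Back Door expression, and section 4 deals with estimation.

## 2 CEGs and singular manipulations

**Example 1.** A patient arrives with a health score $j\in\{1,\dots,d\}$. A treated patient keeps this score, and an untreated one drops to $j-1$. In each of the next $d+1$ periods the score either rises by one or stays the same. The patient recovers if the final score exceeds $d$. The probability of treatment depends arbitrarily on the initial score, and that of a rise depends arbitrarily on the period and the current score. The CEG has a position for each initial score and for each possible pair (period, score). Drawn in layers, with separate sinks for recovery and non-recovery, it is planar.

**Definition 1.** A CEG is a finite directed acyclic graph, possibly with parallel edges, with a root $w_0$ and two sinks $w_\infty^0,w_\infty^1$. The non-sink vertices are *positions*, and each lies on a root-to-sink path. Each position carries a probability distribution on its outgoing edges, and the probability of a path is the product of its edge probabilities. The positions are partitioned into *stages*. Within a stage the outgoing edges correspond by colour, and corresponding edges have equal probabilities.

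We have thus stopped the usual CEG once the response is known, and split its sink according to the response. The event $y$ is arrival at $w_\infty^1$, and $\pi(y\mid w)$ is its probability for a path started at $w$. We allow zero edge probabilities.

**Definition 2.** A *singular manipulation* consists of a set $U$ of positions which every root-to-sink path meets exactly once, and one *manipulated edge* out of each $u\in U$. The manipulated CEG gives these edges probability 1 and is unchanged outside $U$. The other edges out of $U$ are *control edges*.

The set $U$ is the $pa(W_X)$ of Thwaites & Smith (2006). Vertices after $U$ are *downstream*, and $x(u)$ is the head of the manipulated edge at $u$. A *unit* is a path drawn from the idle (unmanipulated) CEG. It is *treated* if it uses a manipulated edge, and a *control* otherwise. Its *initial part* ends with the edge by which it leaves $U$, and its *origin* is its position in $U$. If $p_u$ is the probability of origin $u$, the effect of the manipulation is
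$$\psi=\pi(y\mid Do\ Int)=\sum_{u\in U}p_u\,\pi(y\mid x(u)).\tag{2.1}$$

**Definition 3.** Two positions of $U$ are in the same *class* if they are in the same stage and their manipulated edges have the same colour. The CEG is *free* if every stage with more than one position is a class.

In particular a CEG whose stages are single positions is free. The probability of treatment is constant on each class.

Let $q_u$ be the probability that a unit uses the manipulated edge at $u$. For a control edge $i$, let $c_i$ be the probability that a unit uses it, and let $u_i$ be its tail. The class of $i$ is that of $u_i$. We write $q(\cdot)$ and $c(\cdot)$ for sums of these probabilities over sets, and $q_s,c_s$ for the sums over a class $s$. Throughout, each manipulated edge has edge probability at least $\varepsilon\in(0,1/2]$, so that
$$\varepsilon\sum_{i:\,u_i=u}c_i\ \le\ \varepsilon p_u\ \le\ q_u .\tag{2.2}$$

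The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\|\cdot\|$ is the $L^2$ norm. We use two standard facts about a Poisson process $\Pi$ with finite intensity $\mu$ (Last & Penrose, 2017). They are the Mecke formula and, for square-integrable $F$, the Poincaré inequality:
$$E\sum_{x\in\Pi}f(x,\Pi-x)=\int Ef(x,\Pi)\,\mu(dx),$$
$$\operatorname{Var}F(\Pi)\le\int E\big(F(\Pi+x)-F(\Pi)\big)^2\mu(dx).$$

## 3 Forks and the Back Door expression

Thwaites & Smith (2006) consider sets $W_Z=\{w_k\}$ of positions satisfying two conditions. Condition (A) is that every path from any $x(u)$ to a sink meets $W_Z$ exactly once. Condition (B) is that the variables describing the passage to $W_Z$ are not descendants of the manipulated variable. They obtain
$$\psi=\sum_k\pi(z_k)\,\pi(y\mid w_k),\tag{3.1}$$
where $z_k$ is the idle event described by the settings which, together with treatment, lead to $w_k$.

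In Example 1 the $d$ paths of constant score share no downstream position, so (A) alone forces $|W_Z|\ge d$. Nor can we merge initial scores in Pearl's formula. If we put all the mass on two merged scores, give them different probabilities of treatment, and give each rise probability $1/2$, then the formula is wrong. We therefore need a different measure of complexity.

**Definition 4.** A *routing* $\omega$ chooses one outgoing edge at each downstream position. The *route* $\Gamma(w)$ is the path which follows these edges from the downstream vertex $w$ to a sink. The *label* $\ell(w)\in\{0,1\}$ is the index of that sink.

For $u\in U$ put $\Gamma_u=\Gamma(x(u))$ and $\ell_u=\ell(x(u))$. For a control edge $i$ put $\Gamma_i=\Gamma_{u_i}$ and $\ell_i=\ell_{u_i}$, and let $\Gamma_i'$ be the route from the head of $i$. So $\Gamma'_i$ is the route taken without treatment, and $\Gamma_i$ is the route that treatment would have produced.

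**Definition 5.** A *fork system* consists of a routing, a set $I$ of control edges in distinct classes, and for each $i\in I$ an edge from a position $f_i$ on $\Gamma_i$ to a vertex $f_i'$, such that for each $i\in I$:

(1) $\ell(f_i')\ne\ell(f_i)$;

(2) among the routes $\Gamma_j,\ \Gamma_j',\ \Gamma(f_j')$ for $j\in I$, only $\Gamma_i$ contains $f_i$.

The *fork number* $\varphi$ is the largest size $|I|$ of a fork system.

Each $f_i$ is a switch which reverses the response to treatment at $u_i$ without affecting the other routes of the system. The fork number depends on the graph, the manipulation and the classes, but not on the edge probabilities. It is at most the number of classes, and at most the number of distinct vertices $x(u)$. It also obeys a topological bound.

**Lemma 1.** *The undirected graph underlying the CEG has $K_{3,\varphi}$ as a minor. If it embeds in an orientable surface of genus $\gamma$, then $\varphi\le4\gamma+2$.*

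**Proof.** Take a largest fork system, and let $B_i$ be the part of $\Gamma_i$ up to $f_i$. Let $T_0$ and $T_1$ be the unions, according to label, of the routes from the $f'_i$ and from the successors of the $f_i$ on $\Gamma_i$. A route which meets $B_i$ goes on to $f_i$, so by (2) all these connected sets are disjoint. Each $B_i$ is adjacent to $T_0$, to $T_1$, and to the connected set of vertices which are not downstream. This gives the minor. For $\varphi\ge2$, Euler's inequality for bipartite graphs gives $3\varphi\le2(\varphi+3)-4+4\gamma$. □

So $\varphi\le2$ in Example 1. We next describe when the response to treatment cannot be deduced from other routes.

**Definition 6.** Fix a routing. A control edge $i$ is *open* relative to a list $J$ of positions of $U$ if:

(1) no member of $J$ is in the class of $i$;

(2) there is a path from $x(u_i)$ to a vertex of label $1-\ell_i$, none of whose vertices before the last lies on $\Gamma_i'$ or on any $\Gamma_u$ with $u\in J$.

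A list of control edges stands here for the list of their tails. Shortening $J$ can only make more edges open.

The leave-one-out counting below is familiar in learning theory (Haussler et al., 1994). Part (a) bounds an analogue of the star number of Hanneke & Yang (2015).

**Lemma 2.** *Fix a routing.*

(a) *In any finite list of control edges, at most $6\varphi$ entries are open relative to the other entries.*

(b) *For a Poisson list $\Pi$ of control edges with intensity $\mu$, we have $\sum_i\mu_iP(i\text{ is open relative to }\Pi)\le6\varphi$.*

(c) *Let $\alpha$ be the $c$-mass of the edges open relative to the origins of the treated units in a sample. Then $E\alpha\le6\varphi/(n\varepsilon)$ for a sample of $n-1$ units, and $E\alpha\le6\varphi/(\nu\varepsilon)$ for a sample of Poisson size with mean $\nu$.*

**Proof.** (a) The open entries lie in distinct classes. At least half of them have the same label $\ell_i$, say 1. Call this set $I$. For $i\in I$ take a path as in Definition 6, stopped at its first vertex of label 0. Let $f_i$ be its last vertex on $\Gamma_i$, let $f_i'$ be the next vertex, and let $Q_i$ consist of its vertices after $f_i$ other than the final one. The set $Q=\bigcup_iQ_i$ meets no $\Gamma_j$ with $j\in I$, and $f_i\notin\Gamma_j$ for $j\ne i$.

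Change the routing at each $v\in Q$ so that it follows one of the chosen paths with $v\in Q_i$. The routes $\Gamma_j$, $j\in I$, are unchanged. The union of $Q$ with the old set of vertices of label 0 is closed under the new routing, and contains neither $w_\infty^1$ nor any $f_j$. Hence the new route from each $f_i'$ has label 0 and avoids every $f_j$.

It remains to deal with the control routes. The new route from the head of $j$ follows the old $\Gamma_j'$ until it enters $Q$, so it contains $f_i$ only if the old $\Gamma_j'$ does. This is impossible for $i=j$. It happens for at most one $i$, because after $f_i$ the old route coincides with $\Gamma_i$. Join $j$ to this $i$ when it exists. Every subgraph of the resulting graph has no more edges than vertices, and so has a vertex of degree at most 2. The graph is therefore 3-colourable. Each colour class gives a fork system, so $|I|\le3\varphi$.

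(b) By the Mecke formula, the sum is the expectation of the number in (a).

(c) Give a treated unit with origin $u$ the mark $i$ with probability $\varepsilon c_i/q_u$, for each control edge $i$ out of $u$, and otherwise leave it unmarked. This is possible by (2.2). Each unit then has mark $i$ with probability $\varepsilon c_i$, and the tails of the marks are among the treated origins. With $n$ units, the expected number of marks open relative to the others is
$$n\varepsilon\sum_ic_i\,P(i\text{ is open relative to the marks of }n-1\text{ units})\ \ge\ n\varepsilon E\alpha .$$
Now apply (a). The Poisson case follows in the same way from (b). □

Independent units do not follow a common routing. We can nevertheless extract one from them, using the stack representation of Markov chains (Diaconis & Fulton, 1991; Wilson, 1996).

Given $n$ units, let $\omega$ choose at each visited downstream position the edge used by its lowest-numbered visitor. At each unvisited one, let it choose an independent edge with the true probabilities. The route from a visited vertex consists of visited vertices, and so can be read from the data. Let $\mathbf N$ be the vector of counts on all edges. Let $\tilde\pi$ use the observed edge proportions at visited downstream positions, and the true probabilities elsewhere.

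**Lemma 3.** *The choices made by $\omega$ are independent, follow the true edge probabilities, and are independent of the initial parts of the units. Conditionally on $\mathbf N$ they are independent and follow $\tilde\pi$.*

**Proof.** Place at each downstream position a stack of independent edges drawn with the true probabilities. Draw the initial parts independently of the stacks. Process the positions in a topological order, dealing each stack to its visitors in order of their numbers. This generates the sample, and $\omega$ consists of the tops of the stacks, which proves the first claim.

Permuting the used portion of any stack changes neither $\mathbf N$ nor the probability of the sample. So, given $\mathbf N$ and the initial parts, the used portions are independently and uniformly shuffled, and the unused stacks keep their distribution. □

We can now give the expression. Fix any *reference routing* $\rho$, draw $n$ units, and let $u^*$ be the origin of the first. Define a vertex $Z$ as follows:

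- If some treated unit has its origin in the class of $u^*$, let $Z=x(u)$, where $u$ is the origin of the lowest-numbered such unit.
- Otherwise follow $\rho$ from $x(u^*)$, and let $Z$ be the first vertex which is visited by a unit or is a sink.

The first case is matching on the propensity score (Rosenbaum & Rubin, 1983). In both cases $\{Z=w\}$ is an event about idle paths only, and $Z$ is never an unvisited position.

**Proposition 1.** *For every CEG, every singular manipulation whose edges have probability at least $\varepsilon$, every $\rho$ and every $n\ge1$,*
$$\Big|\,\pi(y\mid Do\ Int)-\sum_wP(Z=w)\,\pi(y\mid w)\Big|\ \le\ \frac{6\varphi}{n\varepsilon}.\tag{3.2}$$

**Proof.** By (2.1) we must compare $E\pi(y\mid x(u^*))$ with $E\pi(y\mid Z)$. Condition on the class and treatment status of every unit. The origin of each unit then has distribution proportional to $p_u$ on its class. Hence the first case contributes equally to the two expectations.

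Let $D$ be the event that the second case applies, and take labels from the routing $\omega$ of Lemma 3. The event $D\cap\{Z=w\}$ is determined by the initial parts and the stacks before $w$ in the topological order. It is therefore independent of $\ell(w)$, whose mean is $\pi(y\mid w)$. The same holds for $D\cap\{x(u^*)=w\}$. So the difference in (3.2) is
$$E\big[\mathbf 1_D\,\big(\ell(x(u^*))-\ell(Z)\big)\big].$$

On $D$ the first unit uses a control edge $i$. If the two labels differ, the $\rho$-route from $x(u^*)$ to $Z$ shows that $i$ is open relative to the origins of the treated units. Indeed its vertices before $Z$ are unvisited, whereas $\Gamma_i'$ and the $\omega$-routes of the treated units consist of visited vertices. Given $\omega$, this event has probability at most $6\varphi/(n\varepsilon)$ by Lemma 2(c). □

We finish this section by relating (3.2) to (3.1). Suppose that $W_Z$ satisfies (A) and that:

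- the events $z_k$ partition the idle paths;
- a treated path lies in $z_k$ exactly when it meets $w_k$;
- $\pi(z_k)$ is the manipulated probability of $w_k$.

This is the situation which condition (B) is designed to produce. Form a new CEG $C_Z$ whose root has one child for each $z_k$. Give this child a control edge to $w_\infty^0$, and a manipulated edge to $w_k$, followed by the old graph. Each unit determines a path of $C_Z$, and the effect is still $\psi$. The new manipulated edges have probability at least $\varepsilon$, because the idle probability of any path is at least $\varepsilon$ times its manipulated probability.

On $C_Z$ we have $P(Z=w_k)\to\pi(z_k)$, so (3.1) is the limit of (3.2) as $n\to\infty$. Moreover $\varphi(C_Z)\le|W_Z|$. Whenever such a blocking set is available, our upper bounds can therefore be had with $\min\{\varphi,\varphi(C_Z)\}$ in place of $\varphi$.

## 4 Estimation of Causal effects

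We first reduce estimation to the case where all units follow one routing. Put $\psi_\omega=\sum_up_u\ell_u$, with $\omega$ as in Lemma 3, so that $E\psi_\omega=\psi$. Substituting true probabilities at unvisited states, as $\tilde\pi$ does, is a device also used by Yin & Wang (2020). The exchange of tails in the next proof goes back to Karlin & McGregor (1959).

**Lemma 4.** $\ \|E[\psi_\omega\mid\mathbf N]-\psi\|^2\le1/(n\varepsilon)$.

**Proof.** A *probe* is a path from the manipulated CEG, independent of the sample. At its first downstream position visited by a unit, it picks one of the visitors uniformly as its *carrier*. Its *composite path* follows the probe to this position and the carrier afterwards. If there is no such position, the composite path is the probe. Let $Y$ be the response on the composite path.

By the shuffling in Lemma 3, given $\mathbf N$ the composite path moves downstream according to $\tilde\pi$. Thus $E[Y\mid\mathbf N]=E[\psi_\omega\mid\mathbf N]$. For two independent probes $\zeta_1,\zeta_2$ on the same sample,
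$$\operatorname{Var}E[Y\mid\mathbf N]\le\operatorname{Var}E[Y\mid\text{sample}]=\operatorname{Cov}(Y_1,Y_2).$$

Reveal the initial parts, and then the downstream positions in topological order, choosing carriers before exits. Along each composite path, $\pi(y\mid\text{current vertex})$ is a martingale from $\psi$ to $Y_j$. The two martingales have conditionally independent increments until the probes have the same carrier. From then on their conditional covariance is the variance of a binary variable. Hence
$$\operatorname{Cov}(Y_1,Y_2)\le\tfrac14P(\text{same carrier})\le\tfrac12P(D),$$
where $D$ is the event that the carriers agree and $\zeta_1$ picks its carrier no later than $\zeta_2$ does.

Give independent uniform marks to the $n$ units and to $\zeta_1$. Rank these $n+1$ paths by the first downstream position of $\zeta_2$ which they visit, putting last those which visit none, and breaking ties by the marks. We may take the carrier of $\zeta_2$, when it has one, to be the highest-ranked unit.

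When $\zeta_1$ picks a carrier, at $v$ say, exchange the parts after $v$ of $\zeta_1$ and its carrier, and exchange their marks. This changes neither $v$, nor the set of its visitors, nor the product of the path probabilities. It is therefore a measure-preserving involution. If $D$ held before the exchange, then afterwards $\zeta_1$ outranks every unit except possibly its carrier. So $P(D)$ is at most the probability that $\zeta_1$ is ranked first or second.

The idle path distribution is a mixture in which the manipulated distribution has weight $\varepsilon$. The number $n'$ of units from this component is binomial with parameters $n,\varepsilon$, and these units are exchangeable with $\zeta_1$. Hence $P(D)\le E[2/(n'+1)]\le2/(n\varepsilon)$. □

Proposition 1 uses the first unit met along a reference route. To gain a logarithm we combine the first few, with weights of both signs. Signed weights for nearest neighbours appear in Samworth (2012), and polynomials of logarithmic degree in Wu & Yang (2019).

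**Lemma 5.** *For each integer $L\ge1$ there is a probability density*
$$K(z)=e^{-z}\sum_{t=0}^{2L-2}\kappa_tz^t/t!$$
*on $[0,\infty)$ with mean $3/(2L+1)$ and with $\sum_t|\kappa_t|\le25^L$.*

**Proof.** The Laguerre polynomials $\mathcal L_k(z)=\sum_t\binom kt(-z)^t/t!$ are orthonormal for the weight $e^{-z}$, and satisfy
$$z\mathcal L_k=(2k+1)\mathcal L_k-(k+1)\mathcal L_{k+1}-k\mathcal L_{k-1}.$$
Let $a_k=\max(L-k,0)$, $Q=\sum a_k\mathcal L_k$ and $K=e^{-z}Q^2/\sum a_k^2$. By the recurrence the mean of $K$ is
$$\frac{\sum(k+1)(a_k-a_{k+1})^2}{\sum a_k^2}=\frac3{2L+1}.$$
The coefficients of $Q$ alternate in sign, so $\sum|\kappa_t|=\int_0^\infty e^{-z}Q(-z)^2dz/\sum a_k^2$. Since $z^t/t!\le4^te^{z/4}$, we have $\mathcal L_k(-z)\le5^ke^{z/4}$. The Cauchy–Schwarz inequality now gives $\sum|\kappa_t|\le2\sum_{k<L}25^k\le25^L$. □

Put $\kappa_t=0$ for $t>2L-2$, and let $G(M)=\sum_{t<M}\kappa_t$ and $g(z)=\int_z^\infty K$. Then $\sum\kappa_t=1$, $G(0)=0$, and $g$ decreases from 1 to 0. Integrating term by term gives
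$$EG(M)=1-g(z)\quad\text{when }M\text{ is Poisson with mean }z.\tag{4.1}$$
Finally, write
$$\mathcal R=\min\Big\{1,\ \frac1{n\varepsilon}+\Big(\frac{\varphi}{n\varepsilon\log(2+n\varepsilon)}\Big)^2\Big\}.$$

**Lemma 6.** *Let $\omega$ be fixed and unknown. Suppose we observe $n$ independent initial parts, each followed by its $\omega$-route. There is a randomised estimator $T$, constructed from the graph, the manipulation, the classes, $n$ and $\varepsilon$, such that $\|T-\psi_\omega\|^2\lesssim\mathcal R$.*

**Proof.** Put $\nu=n/10$ and $m=\nu\varepsilon$. We shall truncate $T$ to $[0,1]$, so we may assume $m\ge3$. Set
$$L=\lceil(\log m)/80\rceil,\qquad B=25^L,\qquad H=\lceil\log^4m\rceil,$$
and note that $B^6\lesssim m^{1/4}$.

We use five independent samples of Poisson size: $D_1,D_3,D_4$ with mean $\nu$, and $D_2,D_5$ with mean $m$. Their total size exceeds $n$ with probability at most $2/n$. In that case we return 0, at a cost of at most $2/n$ in mean squared error. The label of a unit means that of its observed route.

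*Step 1: a first estimate.* Call a class *matched* if it contains the origin of a treated unit of $D_1$. Unless another list is named, *open* now means open relative to these origins. A control edge in an unmatched class which is not open is *closed*.

For a unit using the control edge $i$, call a vertex *known* if it is a sink, or lies on $\Gamma_i'$, or lies on the route of a treated unit of $D_1$. We observe the labels of known vertices. In an unmatched class, $i$ is open exactly when the paths from $x(u_i)$, stopped at their first known vertex, end with both labels. If it is closed they all end with label $\ell_i$. So we can tell whether an observed edge is open, and we know $\ell_i$ if it is closed.

Let $\alpha_s$ be the $c$-mass of the open edges in class $s$, and let $\Delta_s$ be the sum of $c_i\ell_i$ over these edges. Write $\alpha=\sum\alpha_s$ and $\Delta=\sum\Delta_s$. Split $D_1$ into two independent Poisson halves. Then $\alpha$ is at most the corresponding mass for either half, so Lemma 2(c) gives
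$$E\alpha^2\le(12\varphi/m)^2.\tag{4.2}$$

Give each unit of $D_2$ a score $\sigma$:

- a treated unit scores its own label;
- a control in a matched class $s$ scores the mean label $\hat\ell_s$ of the treated units of $D_1$ in $s$;
- a control using a closed edge $i$ scores $\ell_i$;
- a control using an open edge scores 0.

Put $T_0=m^{-1}\sum_{D_2}\sigma$. Let $\bar\ell_s$ be the expected label of a treated unit in $s$, ignoring classes of probability zero. Since treatment has constant probability on $s$, we have $\sum_{i\text{ in }s}c_i\ell_i=c_s\bar\ell_s$. Therefore
$$E[T_0\mid D_1]=\psi_\omega-\Delta+\sum_{s\text{ matched}}c_s(\hat\ell_s-\bar\ell_s).$$
The terms of the last sum are independent and centred. A Poisson variable $M$ with mean $z$ has $E[\mathbf 1_{M\ge1}/M]\le2/z$. So by (2.2) the sum has second moment at most $\sum_s2c_s^2/(\nu q_s)\le2/m$. Also $\operatorname{Var}(T_0\mid D_1)\le1/m$. Thus
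$$\|T_0+\Delta-\psi_\omega\|^2\le3/m,\tag{4.3}$$
and it remains to estimate $\Delta$.

*Step 2: a correction from neighbouring routes.* For an open $i$, let $v_1,\dots,v_{r+1}$ be the $\rho$-route from $x(u_i)$ to its first known vertex. Say that $u$ *meets* $i$ if $\Gamma_u$ contains one of $v_1,\dots,v_r$, and put $F_i=\nu\,q\{u:u\text{ meets }i\}$.

For $V\subseteq U$, list the treated units of $D_3$ whose origins lie in $V$ and meet $i$, in order of the first $v_k$ on their routes. Let $\lambda_0,\lambda_1,\dots$ be their labels, continued indefinitely by $\ell(v_{r+1})$. Tied units have the same label. Define
$$\eta(i,V)=\sum_t\kappa_t\lambda_t,\qquad\text{so that }|\eta(i,V)|\le B.$$
Given $D_1$, the number of listed units whose routes contain one of $v_1,\dots,v_k$ is Poisson. Call its mean $z_k$, with $z_0=0$. By (4.1),
$$E[\eta(i,V)\mid D_1]=\sum_{k=1}^r\big(g(z_{k-1})-g(z_k)\big)\ell(v_k)+g(z_r)\ell(v_{r+1}).$$
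This is a convex combination of labels. Put $z(i,V)=z_k$ if $v_{k+1}$ is the first of these vertices with label different from $\ell_i$, and $z(i,V)=\infty$ if there is none. Then
$$\big|E[\eta(i,V)\mid D_1]-\ell_i\big|\le g(z(i,V)).\tag{4.4}$$

One route might meet very many open edges and so inflate the variance. We exclude such routes. For a list $\Xi$ of open edges, let $V(\Xi)$ be the set of $u$ which meet at most $H$ entries. For the origin of a treated unit, membership can be decided from its observed route. From now on let $\Xi$ be the list of open edges used in $D_2$, and put
$$R_s=\frac1m\sum_{i\in\Xi,\ i\text{ in }s}\eta\big(i,V(\Xi-i)\big).$$

*Step 3: a correction from the class.* Let $s$ be unmatched. Let $N_s$ be the number of treated units of $D_4$ in $s$. Let $\lambda_{s,0},\lambda_{s,1},\dots$ be their labels, ordered by independent uniform marks. Put
$$A_s=\frac1m\sum_{\text{controls of }D_2\text{ in }s}\ \ \sum_{t<N_s}\kappa_t(\lambda_{s,t}-\sigma).$$
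By (4.1), $E[A_s\mid D_1]=(1-g(\nu q_s))\Delta_s$. Let $M_s$ be the number of units of $D_5$ using an open edge in $s$, which given $D_1$ is Poisson with mean $m\alpha_s$. Our estimator is $T_0+W$, truncated to $[0,1]$, where
$$W=\sum_{s\text{ unmatched}}\Big[R_s+G(M_s)\big(A_s-G(N_s)R_s\big)\Big].$$

*Step 4: a tail bound.* For an open $i$ in class $s$ let $J_i=\max(F_i,\nu q_s)$. The class is unmatched with probability $e^{-\nu q_s}$. If $i$ is open and $F_i>z$, then the treated routes of $D_1$ miss the shortest initial segment of the $\rho$-route from $x(u_i)$ which they hit with intensity greater than $z$. Hence $P(i\text{ open},\,J_i>z)\le2e^{-z}$. Put
$$X=\sum_{i\text{ open}}c_i(1+J_i)^3.$$
The terms with $J_i\le2\log m$ sum to at most $(1+2\log m)^3\alpha$. By the tail bound and Minkowski's inequality, the sum of the others has norm $\lesssim(\log^3m)/m$. With (4.2) this gives
$$\|X\|\lesssim(\varphi+1)(\log^3m)/m.\tag{4.5}$$

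*Step 5: the bias.* Condition on $D_1$ throughout Steps 5 and 6. By independence of the samples,
$$EW-\Delta=\sum_s(1-h_s)(ER_s-\Delta_s),\qquad h_s=(1-g(m\alpha_s))(1-g(\nu q_s)).$$
Since $m\alpha_s\le mc_s\le\nu q_s$, we have $0\le1-h_s\le2g(m\alpha_s)$. Write $V=V(\Xi)$, and put $\tau_i=\max\{z(i,V),m\alpha_s\}$ for an open $i$ in $s$. The Mecke formula and (4.4) give
$$|EW-\Delta|\le2E\,c\{i:u_i\notin V\}+2E\sum_{i\text{ open},\,u_i\in V}c_i\,g(\tau_i).\tag{4.6}$$

Let $H_u$ be the number of entries of $\Xi$ which $u$ meets. Then
$$\sum_u\nu q_u\,EH_u=m\sum_{i\text{ open}}c_iF_i\le mX.\tag{4.7}$$
By (2.2) and Markov's inequality, the first expectation in (4.6) is at most $\sum_uq_uEH_u/(\varepsilon H)\le X/H$.

For the second, fix $V$ and $z>0$. Let $I_z$ be the set of open $i$ with $u_i\in V$ and $\tau_i\le z$. Take an auxiliary Poisson list with intensity $(m/z)c_i$ on $I_z$. Let $i\in I_z$ lie in class $s$, and let $k$ be the index defining $z(i,V)$.

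The expected number of entries in $s$ is at most $m\alpha_s/z\le1$. All entries have tails in $V$, so by (2.2) the expected number of entries $j$ for which $\Gamma_j$ contains one of $v_1,\dots,v_k$ is at most $z(i,V)/z\le1$. With probability at least $e^{-2}$ there is no entry of either kind. In that case the path $v_1,\dots,v_{k+1}$ shows that $i$ is open relative to the auxiliary list.

Lemma 2(b) now gives $c(I_z)\le6e^2\varphi z/m$. Therefore
$$\sum_{i\text{ open},\,u_i\in V}c_i\,g(\tau_i)=\int_0^\infty K(z)\,c(I_z)\,dz\le\frac{18e^2\varphi}{m(2L+1)},$$
and so
$$|EW-\Delta|\lesssim\frac XH+\frac\varphi{mL}.\tag{4.8}$$

*Step 6: the variance.* We apply the Poincaré inequality to $D_2,\dots,D_5$ together. Let $O_s$ be the number of controls of $D_2$ in $s$. Then $|R_s|$ and $|A_s|$ are at most $BO_s/m$, and
$$EO_s^2\le(1+\nu q_s)^2,\qquad|G(M_s)|\le B\,\mathbf 1_{M_s\ge1},\qquad P(M_s\ge1)\le m\alpha_s.$$
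Only five kinds of added unit can change $W$. For each we bound the change, in multiples of $B^3/m$ and up to an absolute factor. Its contribution is its mean square integrated against the intensity.

- *A treated unit of $D_3$ with origin $u$.* This affects only those $i\in\Xi$ which $u$ meets, and only if $H_u\le H+1$. The squared change is at most $(H+1)H_u$. By (4.7) the contribution is $\lesssim HmX$.
- *A unit of $D_2$ using an open edge $i$.* This adds one term to $R_s$ and one to $A_s$. It alters the term of another $j\in\Xi$ only if a treated unit of $D_3$ has an origin $u$ which meets both $i$ and $j$ and has $H_u\le H+1$. The number of treated units of $D_3$ whose origins meet $i$ is Poisson with mean $F_i$, and each accounts for at most $H+1$ such $j$. The contribution is $\lesssim H^2m\sum_{i\text{ open}}c_i(1+F_i)^2$.
- *A unit of $D_2$ using a closed edge in $s$.* The change is at most $\mathbf 1_{M_s\ge1}$. The contribution is at most $\sum_smc_s\,m\alpha_s\le\sum_s\nu q_s\,m\alpha_s$.
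- *A treated unit of $D_4$ in $s$.* The change is at most $O_s\mathbf 1_{M_s\ge1}$. The contribution is at most $\sum_sm\alpha_s(1+\nu q_s)^3$.
- *A unit of $D_5$ using an open edge in $s$.* The change is at most $O_s$. The contribution is at most $\sum_sm\alpha_s(1+\nu q_s)^2$.

Each contribution is $\lesssim H^2mX$, so $\operatorname{Var}W\lesssim B^6H^2X/m$.

Finally we average over $D_1$. By (4.5) and (4.8),
$$\|W-\Delta\|^2\lesssim\Big(\frac{\varphi+1}{m\log m}\Big)^2+\frac{(\varphi+1)\log^{11}m}{m^{7/4}}.$$
Since $\log^{12}m\lesssim m^{1/4}$, the last term is $\lesssim m^{-1/2}\cdot(\varphi+1)/(m\log m)$. This product is at most $1/m$ plus the first term. Combining with (4.3) proves the lemma. □

**Proposition 2.** *For every CEG and singular manipulation there is an estimator $\hat\psi$, based on $n$ independent idle paths, such that*
$$E\big(\hat\psi-\pi(y\mid Do\ Int)\big)^2\lesssim\mathcal R$$
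*whenever every manipulated edge has probability at least $\varepsilon$. The estimator uses $\varepsilon$, but does not need the value of $\varphi$.*

**Proof.** Take the routing $\omega$ of Lemma 3. Replace the downstream part of each unit by its $\omega$-route, which can be read from the sample, and compute $T$. Given $\omega$, the initial parts are independent with their idle distribution. So Lemma 6 gives $\|T-\psi_\omega\|^2\lesssim\mathcal R$.

Put $\hat\psi=E[T\mid\mathbf N]$. This is a statistic, because all samples with the same edge counts are equally likely. By Jensen's inequality and Lemma 4,
$$\|\hat\psi-\psi\|\le\|T-\psi_\omega\|+\|E[\psi_\omega\mid\mathbf N]-\psi\|\lesssim\mathcal R^{1/2}+(n\varepsilon)^{-1/2}.$$
The error is also at most 1. □

On a free CEG the forks give a matching lower bound. A fork system isolates an unstructured problem inside the graph. To that problem we apply the moment matching method of Wu & Yang (2019), which Zeng et al. (2024) also use.

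**Proposition 3.** *Let the CEG be free, with $\varphi\ge1$. For every $n\ge1$ and $\varepsilon\in(0,1/2]$,*
$$\inf_{\hat\psi}\ \sup\ E\big(\hat\psi-\pi(y\mid Do\ Int)\big)^2\gtrsim\mathcal R.$$
*Here $\hat\psi$ is any estimator based on $n$ independent idle paths. The supremum is over the edge probabilities which respect the stages and give each manipulated edge probability at least $\varepsilon$.*

**Proof.** In this proof $m=n\varepsilon$. Take a fork system with members $1,\dots,\varphi$. Because the CEG is free, we can give the origins $u_1,\dots,u_\varphi$ any distribution, using a fixed subtree from the root. We can also divide the probability at each $u_i$ separately between its manipulated edge and the edge $i$. In all other classes give the manipulated edge probability 1.

Downstream, follow the routing of the system, except that at $f_i$ the edge to $f_i'$ may be used instead. By Definition 5 this sets the treated responses $\ell_1,\dots,\ell_\varphi$ arbitrarily, and leaves the control paths unchanged. A unit then reveals only its origin, whether it is treated, and its response if it is treated.

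First put all the mass on $u_1$, with treatment probability $\varepsilon$. Randomise at $f_1$ so that $\psi=\frac12\pm\delta$, where $\delta=\frac14\min(1,m^{-1/2})$. The Kullback–Leibler divergence between the two sample distributions is at most $4/3$, so Le Cam's two-point bound gives risk $\gtrsim\min(1,1/m)$. This is enough unless $m$ exceeds a large absolute constant and $\varphi\ge\sqrt m$, which we now assume.

Let $L=\lceil2\log m\rceil$. No polynomial $Q$ of degree less than $L$ is within $1/8$ of $1/\xi$ on $[1,1+10L^2]$. If one were, Markov's inequality for polynomials would give $|Q'|\le9/40$ on this interval, whereas $Q(1)-Q(2)\ge1/4$. By the Hahn–Banach theorem there are therefore probability measures $\mu_0,\mu_1$ on the interval, with equal moments of all orders less than $L$, such that
$$\int\xi^{-1}\,d(\mu_1-\mu_0)\ge1/4.$$

Put $\Lambda=\int\xi^{-1}d(\mu_0+\mu_1)\in[1/4,2]$. Under prior $h\in\{0,1\}$, draw independent pairs $(\xi_i,\ell_i)$ with
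$$P(\xi_i\in d\xi,\ \ell_i=1)=\frac{\mu_h(d\xi)}{\Lambda\xi},\qquad P(\xi_i\in d\xi,\ \ell_i=0)=\frac{\mu_{1-h}(d\xi)}{\Lambda\xi}.$$
The distribution of $\xi_i$ is the same under both priors, with mean at most 8. The mean of $\xi_i\ell_i$ is also the same, but the means of $\ell_i$ differ by at least $1/8$.

Let $a=1/(400L)$, $\beta=a/(2m)$ and $d=\min(\varphi-1,\lfloor1/\beta\rfloor)$. For $i\le d$ give origin $u_i$ treated weight $a\xi_i/n=2\varepsilon\beta\xi_i$ and control weight $\beta$. Give $u_\varphi$ weight 1, all treated with response 0. Divide by the total weight $S$ to get probabilities. Each treatment probability is at least $2\varepsilon/(1+2\varepsilon)\ge\varepsilon$, and
$$S=1+\beta\sum_{i\le d}(1+2\varepsilon\xi_i),\qquad S\psi=\beta\sum_{i\le d}(1+2\varepsilon\xi_i)\ell_i.$$

The mean of $S$ is the same under both priors and lies in $[1,10]$. The means of $S\psi$ differ by at least $d\beta/8$. Both variables have standard deviation at most $12\beta L^2\sqrt d$, which is $o(d\beta)$ as $m\to\infty$ because $d\ge\sqrt m-1$. So with probability tending to 1, $\psi$ is within $d\beta/400$ of a value determined by the prior, and the two values are at least $d\beta/80$ apart.

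Now suppose that we observe independent Poisson counts with means $2n$ times the weights, together with $\ell_i$ whenever the treated count at $u_i$ is positive. With probability tending to 1 these supply $n$ independent units. The control counts and the count at $u_\varphi$ carry no information about the prior. For $i\le d$, the probability of a zero treated count is the same under both priors. The probability of a treated count $t\ge1$ with response 1 is
$$\frac1\Lambda\sum_{j\ge0}\frac{(-1)^j(2a)^{t+j}}{t!\,j!}\int\xi^{t+j-1}\mu_h(d\xi),$$
and for response 0 we replace $\mu_h$ by $\mu_{1-h}$. The terms with $t+j\le L$ agree under the two priors. So the total variation distance for one origin is at most
$$4\sum_{r>L}\frac{(44aL^2)^r}{r!}\le4\sum_{r>L}(0.3)^r\le2e^{-L}.$$

Since $d\le800mL$, the distance for the whole experiment is at most $1600L/m$, which tends to 0. Every estimator therefore has error $\gtrsim d\beta$ with probability bounded away from 0 under one of the priors. Finally $d\beta\gtrsim\min\{1,\varphi/(m\log m)\}$. □

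The risk of an estimator with values in $[0,1]$ is continuous in the edge probabilities. So Proposition 3 also holds if these are required to be strictly positive.

## 5 Back Door analysis on CEGs and BNs

A BN with one unstructured $d$-valued covariate, a treatment and a response gives a free CEG in which each covariate value has its own fork. There $\varphi=d$, and at fixed overlap our rate agrees with that of Zeng et al. (2024) and Tan & Syrgkanis (2026). For such a model the number of terms in the Back Door expression is the right measure of difficulty.

For asymmetric processes it need not be. In Example 1 every blocking set has at least $d$ members, yet Proposition 2 gives mean squared error $\lesssim1/(n\varepsilon)$ for every $d$. By Lemma 1 the same is true of every planar CEG, whatever its width and depth. Along any sequence of free CEGs with $\varphi\ge1$, Propositions 2 and 3 show that uniformly consistent estimation is possible exactly when
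$$n\varepsilon\to\infty\qquad\text{and}\qquad\varphi=o\big(n\varepsilon\log(n\varepsilon)\big).$$

Propositions 1 and 2 hold for all stage structures, but Proposition 3 does require a free CEG. Further shared stages can make estimation easier, as the passage to $C_Z$ in section 3 illustrates, and we have not determined the minimax rate for arbitrary stages. Nor have we treated paths which are manipulated more than once, or tried to make the constants in Propositions 2 and 3 small.
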